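# The duality gap of two-stage robust block-structured problems: a fifth-root law

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider two-stage robust problems in which $m$ nonconvex units are committed over $T$ periods and dispatched once the uncertainty is revealed. Lagrangian decomposition solves them only up to a duality gap. The Shapley–Folkman lemma says little about this gap, since every scenario brings its own coupling constraints. We determine its worst-case order under the following assumptions: the units are bounded, the imbalance penalization is convex and Lipschitz, the dispatch of each nonconvex unit is separable in time, and any two schedules of a unit can be joined within a bounded number of periods. With one product, the gap per period is $O(\min\{m^{1/5},T^{1/4}\})$ for every uncertainty set. This order is attained by on/off units with time-varying capacities under polyhedral load uncertainty. With a fixed number $q$ of products, the gap per period is $O(m^{q/(2q+3)})$, which is sharp for long horizons. The upper bounds come from a primal recovery that does not look at the uncertainty set.

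**Keywords** Block-structured problems · two-stage robust optimization · duality gap · discrepancy · unit-commitment

**Mathematics Subject Classification (2020)** 90C17 · 90C46 · 49M27 · 11K38

## 1 Introduction

### 1.1 Robust block-structured problems with recourse

We study the problem

$$v:=\min_{x_i\in X_i,\ i=1,\dots,m}\ \sum_{i=1}^m\sum_{t=1}^T f_{it}(x_{it})+\sup_{d\in\mathcal D}\psi(x,d),\tag{1}$$

where $\mathcal D$ is an arbitrary nonempty set. Each $X_i$ is a finite set of schedules $x_i=(x_{i1},\dots,x_{iT})$, and $x_{it}$ is the state of unit $i$ in period $t$. The second stage is the dispatch problem

$$\psi(x,d):=\min\Big\{\sum_{i,t}h_{it}(p_{it};x_{it})+\varphi(y,d)\ :\ p_{it}\in P_{it}(x_{it}),\ \ y_t=\sum_i p_{it}\Big\}.\tag{2}$$

In state $\xi$, a unit chooses an output of $q$ products in a nonempty compact convex set $P_{it}(\xi)\subset\mathbb R^q$, at a continuous convex cost $h_{it}(\cdot;\xi)$. The function $\varphi$ penalizes imbalance. We make two assumptions.

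- **(H1) Scaling.** We have $|f_{it}|\le1$, $|h_{it}|\le 1$ and $P_{it}(\xi)\subset[-1,1]^q$. Each $\varphi(\cdot,d)$ is convex and $1$-Lipschitz for the $\ell_1$-norm on $\mathbb R^{qT}$, and $\sup_d\varphi(0,d)<\infty$.
- **(H2) Splicing.** There is an integer $L\ge1$ such that, for all $i$, all $x_i,x_i'\in X_i$ and all $\tau$, some schedule of $X_i$ agrees with $x_i$ for $t\le\tau$ and with $x_i'$ for $t>\tau+L$.

Costs are thus measured against what one unit can cost, or save in penalties, during one period. Throughout, $c,C>0$ denote constants that depend only on $q$ and may change from line to line.

Let $\Lambda:=[-1,1]^q$. The net profit of a unit at price $\lambda\in\Lambda$, and the total net profit, are

$$\pi_{it}(\lambda;\xi):=\max_{p\in P_{it}(\xi)}\{\langle\lambda,p\rangle-h_{it}(p;\xi)\}-f_{it}(\xi),\qquad \Pi^x_t(\lambda):=\sum_i\pi_{it}(\lambda;x_{it}).$$

For $\lambda\in\Lambda^T$, put $\Gamma(\lambda):=\sup_{d}\inf_y\{\varphi(y,d)+\langle\lambda,y\rangle\}$. By Fenchel duality in (2), the objective of (1) is

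$$F(x)=\sup_{\lambda\in\Lambda^T}\Big\{\Gamma(\lambda)-\sum_t\Pi^x_t(\lambda_t)\Big\}.\tag{3}$$

Every $\lambda$ with $\Gamma(\lambda)$ finite gives a cut that is separable over the units. Dualizing a master problem made of such cuts yields $m$ independent subproblems. The best bound obtainable in this way is

$$v_D:=\sup\Big\{\sum_\ell\omega_\ell\Gamma(\lambda^\ell)-\sum_i\max_{x_i\in X_i}\sum_{\ell,t}\omega_\ell\,\pi_{it}(\lambda^\ell_t;x_{it})\Big\},\tag{4}$$

where the supremum is over finite families of cuts $\lambda^\ell$ and weights $\omega$ in the simplex. Our subject is the gap $v-v_D$.

### 1.2 Duality gaps, uncertainty, and rounding

Van Ackooij, Lebbe and Malick [17] proposed this decomposition for robust block-structured problems with general uncertainty sets. Their cutting-plane method stops with an error $\Delta^A_k+\delta_{\rm stop}$, where $\Delta_k^A$ is the gap left by a primal recovery heuristic. As they point out, the algorithm estimates this term but does not control it. How small can it be made, for an arbitrary $\mathcal D$?

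The classical tool is the Shapley–Folkman lemma. It was applied to duality gaps in [2] and to unit-commitment in [3], and algorithms attaining its bounds appear in [7, 8]. The lemma leaves one fractional unit per coupling constraint. With $S$ scenarios, problem (1) has $O(ST)$ such constraints, so the resulting gap per period is $O(\min\{m,ST\})$. This is trivial for the sets used in practice: the state-space model of [15], as used in [17], has about $10^{81}$ scenarios. Rounding the units independently, in the spirit of [5, 11], avoids counting constraints and leads to order $\sqrt m$ per period. We know of no better published bound for (1) that is uniform in $\mathcal D$ and $T$.

The difficulty is geometric. The adversary can steer the price, so a commitment must reproduce the whole function $\Pi_t$ in every period. For a single period, this is close to approximating zonoids by zonotopes [6, 14, 16], and the exponent $3/(2q)$ below is familiar from that problem. Over many periods, one must also pay for changing the approximation.

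Our proof uses several known ideas:

- the partial colouring lemma of Lovett and Meka [13], combined with chaining as in [14];
- Dudley's device of discretizing points and slopes together [9];
- the halving argument of [12];
- the repeated cutting of undecided intervals, used by Alon and Graur [1] for necklace splitting (see also [10] on sign changes in vector balancing).

### 1.3 Contributions and outline of the article

Put $\alpha:=q/(2q+3)$, $\beta:=q/(q+3)$, and

$$\rho(m,T):=\min\{m^\alpha,T^\beta\}\ \text{ if }q\le2,\qquad \rho(m,T):=m^\alpha\ \text{ if }q\ge3.$$

**Theorem 1 (Order of the duality gap)**

1. *Under (H1) and (H2), for every $\mathcal D$, we have $v-v_D\le CLT\rho(m,T)$.*
2. *For all $m\ge1$ and $T\ge128$, there is an instance satisfying (H1) and (H2), with $L=2$, $\varphi(y,d)=\|d-y\|_1$ and $\mathcal D$ a polytope, such that $v-v_D\ge cT\min\{m^\alpha,T^\beta\}$.*
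3. *For $q=1$, the instance in item 2 can be made of on/off units with constant marginal costs, constant start-up and shut-down costs, time-varying capacities, and no-load costs proportional to capacity.*

For fixed $L\ge2$ and $T\ge128$, the worst-case gap per period with one product is therefore

$$\Theta\big(\min\{m^{1/5},\,T^{1/4}\}\big).$$

With two products it is $\Theta(\min\{m^{2/7},T^{2/5}\})$. For any $q$ it is $\Theta(m^\alpha)$ once $T\ge m^{1-\alpha}$. When $q=1$ and the optimal cost is of order $mT$, the relative gap is $O(m^{-4/5})$, whatever the horizon and the uncertainty set.

Section 2 discusses the scope of the assumptions. Section 3 presents the recovery procedure and proves item 1. Section 4 constructs the worst-case instances. Two tools from discrepancy theory are placed in the appendices.

## 2 Examples of two-stage block-structured problems

### 2.1 Motivating application: robust unit-commitment

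In adaptive robust unit-commitment [4, 18], on/off decisions are taken first and output levels follow the realized load. Here $q=1$, and the state records the status of the unit and whether it has just changed. The set $P_{it}$ is an interval when the unit is on and $\{0\}$ when it is off. Assumption (H1) is a choice of scale, which includes the price of unserved load.

Minimum up and down times of at most $U$ periods give (H2) with $L=2U$. Indeed, follow $x_i$ until $\tau$ and keep its status for $U$ more periods. Then hold, for $U$ periods, the status that $x'_i$ has at time $\tau+2U$. From there on, follow $x_i'$.

Model (2) does not allow ramping constraints between second-stage outputs of the nonconvex units. Ramping can be imposed on finitely many operating bands chosen in the first stage, as long as (H2) holds.

### 2.2 Other examples

*Simple recourse.* When the sets $P_{it}(\xi)$ are singletons, only the imbalance reacts to $d$, as in the experiments of [17]. Our upper bound applies. Our lower bounds use dispatch flexibility and say nothing about this special case.

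*Convex blocks.* Hydro valleys and storage with compact convex second-stage constraints can be minimized out into $\varphi$. This preserves convexity and the Lipschitz constant. Such blocks may couple all periods, and they do not count in $m$.

*Several products.* Joint dispatch of energy and reserves gives $q>1$. Networks are treated in Corollary 2.

## 3 Primal recovery by splicing

We first express $v_D$ as a convexified problem. We then show that sums of profit functions are governed by few linear forms, and balance these forms over time. The recovery procedure follows in section 3.4.

### 3.1 The convexified problem

Let $\mu=(\mu_1,\dots,\mu_m)$, with $\mu_i$ a probability distribution on $X_i$. Set $\Pi_t^\mu:=\sum_i\mathbb E_{\mu_i}\pi_{it}(\cdot;x_{it})$, and define $F(\mu)$ by (3) with $\Pi^\mu_t$ in place of $\Pi_t^x$.

**Lemma 1 (Value of the dual)** *We have $v_D=\min_\mu F(\mu)$.*

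*Proof* For a finite family of cuts, the minimax theorem shows that the maximum over $\omega$ in (4) equals $\min_\mu\max_\ell\{\Gamma(\lambda^\ell)-\sum_t\Pi_t^\mu(\lambda_t^\ell)\}$. Hence $v_D\le F(\mu)$ for all $\mu$. The same identity shows that the compact sets $\{\mu:\Gamma(\lambda)-\sum_t\Pi_t^\mu(\lambda_t)\le v_D\}$ have the finite intersection property. A point common to all of them satisfies $F(\mu)\le v_D$. □

Write $\|g\|_\Lambda:=\sup_\Lambda|g|$. By (3), for every $\Gamma$,

$$|F(x)-F(\mu)|\le\sum_t\|\Pi_t^x-\Pi_t^\mu\|_\Lambda.\tag{5}$$

### 3.2 Sums of profit functions

Let $\mathcal C$ be the class of functions $\Lambda\to[-q-2,q+2]$ that have, at every point, a subgradient in $[-1,1]^q$. Profit functions belong to $\mathcal C$, since an optimal output is a subgradient.

**Lemma 2 (Multiscale linear forms)** *Let $g_j=\pi_j-\pi_j'$ with $\pi_j,\pi'_j\in\mathcal C$, for $j=1,\dots,n$. For each $\ell\ge0$ there is a set $U_\ell$ of at most $2(q+1)2^{q\ell}$ unit vectors of $\mathbb R^n$ such that, for all $z\in\mathbb R^n$,*

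$$\Big\|\sum_jz_jg_j\Big\|_\Lambda\le C\sqrt n\sum_{\ell\ge0}2^{-3\ell/2}\max_{u\in U_\ell}|\langle z,u\rangle|.$$

*Proof* For each of the $2n$ functions and each $\lambda\in\Lambda$, fix a subgradient in $[-1,1]^q$. Let $\bar a(\lambda)$ be their average and put $\zeta(\lambda):=\lambda+\bar a(\lambda)\in[-2,2]^q$.

Consider the nested dyadic partitions of $[-2,2]^q$. Level $\ell$ has $2^{q\ell}$ cubes, of diameter $\delta=4\sqrt q\,2^{-\ell}$. For each cube $K$ that meets $\zeta(\Lambda)$, choose $\lambda_K\in\Lambda$ with $\zeta(\lambda_K)\in K$.

Suppose $\zeta(\lambda)\in K$. Subgradients are monotone, so expanding $\|\zeta(\lambda)-\zeta(\lambda_K)\|_2^2\le\delta^2$ gives

$$\|\lambda-\lambda_K\|_2\le\delta,\qquad\langle\bar a(\lambda)-\bar a(\lambda_K),\lambda-\lambda_K\rangle\le\delta^2/2.$$

For one of the functions, say $\pi$ with subgradients $a(\cdot)$, the linearization error $e:=\pi(\lambda)-\pi(\lambda_K)-\langle a(\lambda_K),\lambda-\lambda_K\rangle$ satisfies

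$$0\le e\le\langle a(\lambda)-a(\lambda_K),\lambda-\lambda_K\rangle\le2\sqrt q\,\delta .$$

The $2n$ errors therefore have sum at most $n\delta^2$, and sum of squares at most $2\sqrt q\,n\delta^3$.

Let $V(\lambda):=(g_j(\lambda))_j$. Let $V_K(\lambda)$ be the same vector with each of the $2n$ functions replaced by its linearization at $\lambda_K$. We have shown that

$$\|V(\lambda)-V_K(\lambda)\|_2\le C\sqrt n\,2^{-3\ell/2}\quad\text{whenever }\zeta(\lambda)\in K.\tag{6}$$

The map $V_K$ is affine, so its values lie in a subspace $E_K$ of dimension at most $q+1$. Let $U_\ell$ be the union, over the cubes $K$ of level $\ell$ that meet $\zeta(\Lambda)$, of an orthonormal basis of $E_K+E_{\mathrm{parent}(K)}$. At level $0$, use $E_K$ alone.

For a given $\lambda$, let $K_\ell$ be the cube of level $\ell$ containing $\zeta(\lambda)$. Then

$$V(\lambda)=V_{K_0}(\lambda)+\sum_{\ell\ge1}\big(V_{K_\ell}(\lambda)-V_{K_{\ell-1}}(\lambda)\big).$$

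By (6) and $\|V(\lambda)\|_2\le C\sqrt n$, the term of level $\ell$ has norm at most $C\sqrt n\,2^{-3\ell/2}$. It lies in the span of at most $2(q+1)$ orthonormal vectors of $U_\ell$. Taking the inner product with $z$ gives the result. □

### 3.3 Balancing with few switches

For a sequence $s=(s(t))_t$, let $\mathrm{sw}(s)$ be the number of $t$ with $s(t+1)\ne s(t)$. For a sequence of sign vectors, $\mathrm{sw}$ denotes the sum of these numbers over the coordinates.

**Proposition 1 (Balancing over time)** *Let $g_{jt}$, for $j\le n$ and $t\le T$, be differences of two members of $\mathcal C$. There are vectors $s(t)\in\{\pm1\}^n$ such that*

$$\sum_t\Big\|\sum_js_j(t)g_{jt}\Big\|_\Lambda+\mathrm{sw}(s)\le CT\rho(n,T).$$

*Proof* By adding zero functions, we may assume that $n$ and $T$ are powers of two. We call $(j,t)$ a cell. We maintain values $z_j(t)\in[-1,1]$, initially zero, and a set of active cells, initially all of them.

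For $r=0,\dots,\log_2n-1$, put $n_r:=n2^{-r}$. Let $w_r$ be the largest power of two not exceeding $\min\{T,n_r^{1-\alpha}\}$, and put $k_r:=n_r/w_r$. Then

$$k_r\ge n_r^\alpha,\qquad\text{and}\qquad k_r<2n_r^\alpha\ \text{ if }w_r<T.\tag{7}$$

A piece of stage $r$ is a set $\{j\}\times I$, where $I$ is a dyadic interval of length $w_r$. At the start of stage $r$ there will be exactly $n_rT$ active cells. They will form $k_rT$ pieces, on each of which $z$ is constant. Stage $r$ uses one variable per active piece.

*One stage.* Let $a_t$ be the number of active cells in period $t$. Apply Lemma 2 to their functions $g_{jt}$, obtaining sets $U_{t,\ell}$. Distinct cells of one period lie in distinct pieces. We can therefore regard the members of $U_{t,\ell}$ as unit vectors of $\mathbb R^{k_rT}$.

Let $\ell_0$ be the largest integer, possibly negative, with $128(q+1)2^{q\ell_0}\le k_r$. Give the vectors of level $\ell$ the threshold

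$$\theta_\ell:=4\sqrt{(q+1)(\ell-\ell_0)_+}.$$

For each $t$,

$$\sum_{\ell\ge0}|U_{t,\ell}|\,e^{-\theta_\ell^2/16}\le2(q+1)2^{q\ell_0}\Big(\sum_{\ell\le\ell_0}2^{q(\ell-\ell_0)}+\sum_{\ell>\ell_0}2^{\ell_0-\ell}\Big)\le\frac{k_r}{16}.$$

The partial colouring lemma (Lemma 6, appendix A) thus provides new values in $[-1,1]$, at least half of them equal to $\pm1$. Their increment has inner product at most $\theta_\ell$, in absolute value, with each vector of level $\ell$. By Lemma 2, the function $\sum_jz_j(t)g_{jt}$ changes in norm by at most

$$C\sqrt{a_t}\sum_{\ell>\ell_0}2^{-3\ell/2}\sqrt{\ell-\ell_0}\le C\sqrt{a_t}\,k_r^{-3/(2q)}.$$

Since $\sum_ta_t=n_rT$, the Cauchy–Schwarz inequality bounds the total change by $CT\sqrt{n_r}\,k_r^{-3/(2q)}$.

The number of active pieces is even. We freeze exactly half of them, chosen among those with value $\pm1$. As $w_{r+1}$ divides $w_r$, the invariant holds at the next stage.

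*Summation.* After the last stage, $T$ cells remain active. We set them to $+1$, which adds at most $CT$ to the error. Let $s$ be the final $z$.

Every switch occurs at the right end of one of these $T$ cells or of a frozen piece of length less than $T$. By (7), the quantity to be bounded is at most

$$CT\Big(1+\sum_{r:\,w_r<T}n_r^\alpha+\sum_r\sqrt{n_r}\,k_r^{-3/(2q)}\Big).\tag{8}$$

We have $\frac12-\frac{3\alpha}{2q}=\alpha$. Each term of the last sum is therefore at most $n_r^\alpha$, and (8) is at most $CTn^\alpha$.

Now let $q\le2$ and $n_*:=T^{1/(1-\alpha)}$, so that $n_*^\alpha=T^\beta$. The stages with $w_r<T$ are those with $n_r<n_*$, and they contribute at most $Cn_*^\alpha$ to the bracket. The other stages contribute the terms $\sqrt{n_r}\,(T/n_r)^{3/(2q)}$. This expression equals $n_*^\alpha$ at $n_r=n_*$, and it is a negative power of $n_r$ because $q<3$. These terms also sum to at most $Cn_*^\alpha$. □

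### 3.4 The recovery procedure

A *track* of unit $i$ is a map $w:\{1,\dots,T\}\to X_i$. In period $t$ it follows the schedule $w(t)$, and so occupies the state $w(t)_t$. This sequence of states need not be feasible, but it can be repaired.

**Lemma 3 (Repairing a track)** *Under (H2), some $x_i\in X_i$ satisfies $x_{it}=w(t)_t$ for all but at most $L\,\mathrm{sw}(w)$ periods.*

*Proof* Let $\tau_1<\tau_2<\cdots$ be the switching times. Start from the schedule $w(1)$. For $j=1,2,\dots$, splice the current schedule to $w(\tau_j+1)$ at time $\tau_j$. This leaves the periods $t\le\tau_j$ unchanged. The result agrees with the track outside the intervals $(\tau_j,\tau_j+L]$. □

Suppose that the weights of $\mu$ are multiples of $2^{-K}$. The procedure is as follows.

- **(Step 0: Initialization)** Represent each $\mu_i$ as the uniform distribution on a list of $2^K$ constant tracks. Set $\kappa=K$, and go to Step 4 if $K=0$.
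- **(Step 1: Pairing)** Split each list into pairs. For the $j$-th pair $(w,w')$ overall, belonging to unit $i$, put $g_{jt}:=\pi_{it}(\cdot;w(t)_t)-\pi_{it}(\cdot;w'(t)_t)$.
- **(Step 2: Balancing)** Apply Proposition 1 to these $m2^{\kappa-1}$ pairs to obtain $s$.
- **(Step 3: Halving)** Replace pair $j$ by the track equal to $w(t)$ when $s_j(t)=1$ and to $w'(t)$ otherwise. Use $-s$ instead of $s$ if this gives fewer switches in total. Decrease $\kappa$ by one, and return to Step 1 if $\kappa>0$.
- **(Step 4: Splicing)** Apply Lemma 3 to the single remaining track of each unit.

**Theorem 2 (Uniform recovery)** *Under (H1) and (H2), for every $\mu$ there is $x\in\prod_iX_i$ such that*

$$\sum_t\|\Pi_t^x-\Pi_t^\mu\|_\Lambda\le CLT\rho(m,T).$$

*Proof* There are finitely many $x$, and the inequality is closed in $\mu$ for each of them. We may therefore assume that $\mu$ has dyadic weights and run the procedure.

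When the lists have length $2^\kappa$, let $\Pi_t^{(\kappa)}$ be $2^{-\kappa}$ times the total profit of all tracks in period $t$. Let $S_\kappa$ be their total number of switches. Initially $\Pi_t^{(K)}=\Pi_t^\mu$ and $S_K=0$. Step 3 gives

$$\Pi^{(\kappa-1)}_t-\Pi_t^{(\kappa)}=\pm2^{-\kappa}\sum_js_j(t)g_{jt}.$$

Consider the two tracks made from pair $j$ by $s$ and by $-s$. At a time when $s_j$ does not switch, they have together as many switches as $w$ and $w'$. At any other time they have at most two. The better choice therefore satisfies $S_{\kappa-1}\le S_\kappa/2+\mathrm{sw}(s)$.

Summing over $\kappa$ and using Proposition 1, we obtain

$$\sum_t\|\Pi_t^{(0)}-\Pi_t^\mu\|_\Lambda+S_0\le CT\sum_{\kappa\ge1}2^{1-\kappa}\rho(m2^{\kappa-1},T)\le CT\rho(m,T),$$

since $\rho(m2^{\kappa-1},T)\le2^{(\kappa-1)\alpha}\rho(m,T)$ and $\alpha<1$. Step 4 alters at most $LS_0$ states, each of which changes a profit function by at most $2(q+2)$. □

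Item 1 of Theorem 1 follows from Theorem 2, Lemma 1 and (5).

The recovered $x$ depends on neither $\varphi$ nor $\mathcal D$ once $\mu$ is given. Applying (5) with $\mathcal D=\{d\}$ shows that it reproduces the convexified cost of every scenario at once. The same bound on the rounding loss thus holds when the supremum over $d$ is replaced by an expectation, or by any monotone functional that commutes with adding constants.

The theorem also supplies the a priori control missing from the cutting-plane method of [17, section 3.2].

**Corollary 1 (Accuracy of the master problem)** *Assume (H1) and (H2). Let $F_k$ be (3) restricted to a finite family of cuts, and let $\Theta$ be a value of the corresponding dual function. If $F_k(\mu)\le\Theta+\varepsilon$, then the point $x$ of Theorem 2 satisfies*

$$\Delta_k^A:=F_k(x)-\Theta\le\varepsilon+CLT\rho(m,T).$$

*Conversely, any feasible $x$ with $F(x)-F_k(x)\le\delta_{\rm stop}$ has $\Delta^A_k+\delta_{\rm stop}\ge v-v_D$.*

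*Proof* Inequality (5) holds for $F_k$, which gives the first claim. For the second, $v\le F(x)\le\Theta+\Delta_k^A+\delta_{\rm stop}$ and $\Theta\le v_D$. □

**Corollary 2 (Networks)** *Suppose each unit injects at one of $B\le m$ nodes, and $\varphi(\cdot,d)$ is a convex function of all nodal injections that is $1$-Lipschitz for $\ell_1$. Keep the other assumptions. Then $v-v_D\le CLT\,B^{1-\alpha}m^\alpha$. For fixed $L\ge2$, this order is attained when $T\ge\max\{128,(m/B)^{1-\alpha}\}$.*

*Proof* Formulas (3) and (5) hold with one price vector and one function $\Pi_t$ per node. Apply Theorem 2 at each node. If node $b$ has $m_b$ units, then $\sum_bm_b^\alpha\le B^{1-\alpha}m^\alpha$. For sharpness, take $B$ independent copies of the instance of Theorem 1, item 2, each with $\lfloor m/B\rfloor$ units. □

## 4 Worst-case instances

We now prove items 2 and 3 of Theorem 1. The instances consist of groups of units. In each group, either the units switch often or the available capacity fluctuates. The adversary detects the fluctuations by moving the price.

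### 4.1 Common setting

The first ingredient is a sign matrix that cannot be balanced with few switches. The proof is in appendix B.

**Lemma 4 (A hard sign matrix)** *Let $n$ be a power of two and $W=32n$. There are $a_1,\dots,a_W\in\{\pm1\}^n$ such that every sequence $s(1),\dots,s(W)\in\{\pm1\}^n$ satisfies*

$$\frac1{\sqrt n}\sum_{r=1}^W|\langle a_r,s(r)\rangle|+\mathrm{sw}(s)\ge cW.$$

The second ingredient is an uncertainty set that lets the adversary choose the price freely in each period. Call a period *idle* if all its outputs and dispatch costs are zero and its first-stage costs are nonnegative.

**Lemma 5 (Budgeted loads)** *Let $\varphi(y,d)=\|d-y\|_1$. Suppose that outputs lie in $[0,1]^q$, profits are piecewise affine, and the periods $t>T_0$ are idle, where $2T_0\le T$. Let $\mu^*$ have zero cost in these idle periods. There is a polytope $\mathcal D$ such that, for all $\mu$,*

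$$F(\mu)-F(\mu^*)\ge\sum_{t\le T_0}\max_\Lambda\big(\Pi_t^{\mu^*}-\Pi_t^\mu\big).\tag{9}$$

*Proof* Put $Q_t^\mu(d_t):=\max_{\lambda\in\Lambda}\{\langle\lambda,d_t\rangle-\Pi_t^\mu(\lambda)\}$. For this $\varphi$, we have $F(\mu)=\sup_{d\in\mathcal D}\sum_tQ^\mu_t(d_t)$. For $t>T_0$ we have $Q_t^\mu(d_t)\ge\|d_t\|_1$, with equality at $\mu^*$.

Let $R$ bound the convex polyhedral functions $Q_t^{\mu^*}$, $t\le T_0$, on $[0,m]^q$. Let $e_1$ be the first basis vector. Define $\mathcal D$ by $d_t=0$ for $t>2T_0$ and, for $t\le T_0$, by

$$d_t\in[0,m]^q,\qquad d_{T_0+t}=\sigma_te_1,\qquad\sigma_t\ge0,\qquad Q_t^{\mu^*}(d_t)+\sigma_t\le R.$$

Then $F(\mu^*)\le T_0R$.

Given any prices $\lambda_t\in\Lambda$, choose $d_t\in[0,m]^q$ to be a subgradient of $\Pi_t^{\mu^*}$ at $\lambda_t$. Then $Q_t^{\mu^*}(d_t)=\langle\lambda_t,d_t\rangle-\Pi_t^{\mu^*}(\lambda_t)$. Choose $\sigma_t$ to exhaust the budget. This scenario gives

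$$F(\mu)\ge\sum_{t\le T_0}\big(\langle\lambda_t,d_t\rangle-\Pi_t^\mu(\lambda_t)+\sigma_t\big)=T_0R+\sum_{t\le T_0}\big(\Pi_t^{\mu^*}-\Pi_t^\mu\big)(\lambda_t).\qquad\square$$

Given $m$ and $T\ge128$, let $N\ge1$ be the largest power of two with $N^{2q+3}\le m$ and $128N^{q+3}\le T$. Then

$$N^q\ge c\min\{m^\alpha,T^\beta\}.\tag{10}$$

We use $N^q$ groups of $n:=N^{q+3}$ units. Any remaining units have zero output and zero cost.

Put $W:=32n$, $J:=\lfloor T/(4W)\rfloor$ and $T_0:=2WJ$. Repeat the vectors of Lemma 4 periodically to define $a_r$ for $r\le WJ$. Applying that lemma to each repetition, and using $WJ\ge T/8$, we get for every sign sequence $s$

$$\frac1{\sqrt n}\sum_{r\le WJ}|\langle a_r,s(r)\rangle|+\mathrm{sw}(s)\ge cT.\tag{11}$$

### 4.2 An arbitrary number of products

Put $\varepsilon:=1/(2qN)$. Index the groups by $\gamma=(j,l)$, with $j\in\{0,\dots,N-1\}^{q-1}$ and $l\in\{0,\dots,N-1\}$. An available unit of group $\gamma$ produces $u\,(1,\varepsilon j)$, with $u\in[0,1]$, at cost $u\varepsilon l$. Writing $\lambda=(\lambda_1,\lambda')$, its dispatch profit is

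$$\pi_\gamma(\lambda)=(\lambda_1+\varepsilon\langle j,\lambda'\rangle-\varepsilon l)_+.$$

The next result shows that these functions cannot cancel too well. It is a flat analogue of the harmonic-analysis lower bounds for zonotopes [6].

**Proposition 2 (Independence of the profits)** *For $e=\sum_\gamma z_\gamma\pi_\gamma$, we have $\operatorname{osc}e:=\max_\Lambda e-\min_\Lambda e\ge cN^{-3/2}\|z\|_2$.*

*Proof* Let $\chi(u):=(\varepsilon/4-|u|)_+$. The second difference of $e$ in the direction $e_1$, with step $\varepsilon/4$, is

$$g(\lambda)=\sum_{j,l}z_{jl}\,\chi(\lambda_1+\varepsilon\langle j,\lambda'\rangle-\varepsilon l).$$

On $\mathbb R\times[0,1]^{q-1}$, the function $g$ vanishes for $|\lambda_1|>3/4$ and satisfies $|g|\le2\operatorname{osc}e$. Its squared $L^2$-norm on this set is therefore at most $6(\operatorname{osc}e)^2$.

The Fourier transform of $g$ in $\lambda_1$ is

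$$\hat\chi(\eta)\sum_jZ_j(\eta)\,e^{2\pi\mathrm i\eta\varepsilon\langle j,\lambda'\rangle},\qquad Z_j(\eta):=\sum_lz_{jl}e^{-2\pi\mathrm i\eta\varepsilon l},\qquad\hat\chi(\eta)=\frac{\sin^2(\pi\eta\varepsilon/4)}{(\pi\eta)^2}.$$

For $\eta\in[1/\varepsilon,2/\varepsilon]$ we have $\hat\chi(\eta)\ge\varepsilon^2/(8\pi^2)$. For such $\eta$, the exponentials indexed by $j$ are orthogonal on $[0,1/(\eta\varepsilon)]^{q-1}$. This cube lies in $[0,1]^{q-1}$ and has volume at least $2^{1-q}$. Plancherel's identity now gives

$$6(\operatorname{osc}e)^2\ge c\,\varepsilon^4\sum_j\int_{1/\varepsilon}^{2/\varepsilon}|Z_j(\eta)|^2\,d\eta=c\,\varepsilon^3\|z\|_2^2.\qquad\square$$

*Proof of Theorem 1, item 2* Each unit selects a mode in $\{\pm1\}$ for every pair of periods $\{2r-1,2r\}$, and pays $1$ for each change of mode. Its state consists of its mode and the indicator of a change. Thus (H1) holds, and (H2) holds with $L=2$.

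Let $s^\gamma(r)\in\{\pm1\}^n$ list the modes in group $\gamma$, for $r\le WJ$. Unit $i$ of that group is available in period $2r-1$ if $s_i^\gamma(r)a_{ri}=1$, and in period $2r$ otherwise. An unavailable unit produces nothing. Periods after $T_0$ are idle.

Let $\mu^*$ give weight $1/2$ to each of the two constant modes, and take $\mathcal D$ from Lemma 5. Put

$$e_r:=\tfrac12\sum_\gamma\langle a_r,s^\gamma(r)\rangle\,\pi_\gamma.$$

Apart from switching costs, $\Pi_t^{\mu^*}-\Pi_t^x$ equals $-e_r$ in period $2r-1$ and $e_r$ in period $2r$. We combine (9), Proposition 2 and the inequality $\|z\|_2\ge N^{-q/2}\|z\|_1$ to obtain

$$\begin{aligned}F(x)-F(\mu^*)&\ge\sum_r\operatorname{osc}e_r+\sum_\gamma\mathrm{sw}(s^\gamma)\\&\ge c\sum_\gamma\Big(N^{-(q+3)/2}\sum_r|\langle a_r,s^\gamma(r)\rangle|+\mathrm{sw}(s^\gamma)\Big).\end{aligned}\tag{12}$$

Since $n=N^{q+3}$, inequality (11) bounds the right-hand side below by $cN^qT$, for every feasible $x$. We conclude with $v_D\le F(\mu^*)$ and (10). □

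The same construction shows that splicing is needed. Take a single group, so that $N=1$, now with $n=m$ a power of two and $T=128m$. The point $\mu^*$ is optimal. Indeed, for any $\mu$, the right-hand side of (9) is at least $\sum_r\operatorname{osc}\mathbb E_\mu e_r\ge0$.

If each $x_i$ is selected from the support of $\mu_i^*$, there are no switches. Then (11) and (12) give $F(x)-v_D\ge cT\sqrt m$. A recovery that selects one column per block, such as [17, problem (28)], thus loses order $\sqrt m$ per period when it is given these optimal columns. Recombining the same columns loses $O(m^\alpha)$.

### 4.3 On/off units

*Proof of Theorem 1, item 3* Let $q=1$, so that there are $N$ groups of $n=N^4$ units. Put $\varepsilon:=1/(N+1)$ and consider the price grid $G:=\{0,\varepsilon,\dots,1\}$. For $l=1,\dots,N$, let $\pi_l(\lambda):=(\lambda-\varepsilon l)_+$, and let $\bar\pi_l\le1/2$ be its average over $G$.

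Unit $i$ of each group has capacity

$$b_{i,2r-1}:=(1+a_{ri})/2,\qquad b_{i,2r}:=(1-a_{ri})/2\qquad(r\le WJ),$$

and capacity zero after $T_0$. When a unit of group $l$ is on, it produces any amount in $[0,b_{it}]$ at marginal cost $\varepsilon l$, and pays the no-load cost $b_{it}\bar\pi_l$. Each start-up or shut-down costs $1/2$, and the status in period $1$ is free. Thus (H1) and (H2) hold with $L=1$.

Let $\mu^*$ give weight $1/2$ to "always on" and to "always off", and take $\mathcal D$ from Lemma 5. For $t\le T_0$, encode the statuses in group $l$ by $s^l(t)\in\{\pm1\}^n$, with $+1$ for on. Apart from switching costs, $\Pi_t^{\mu^*}-\Pi_t^x$ equals

$$e_t:=\sum_lz_{lt}(\pi_l-\bar\pi_l),\qquad z_{lt}:=-\tfrac12\sum_ib_{it}s_i^l(t).$$

The function $e_t$ has mean zero on $G$, so its maximum is at least half the mean of $|e_t|$ on $G$. Its second difference at $\varepsilon l$, with step $\varepsilon$, equals $\varepsilon z_{lt}$. Hence

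$$\max_\Lambda e_t\ge\frac{1}{2(N+2)}\sum_{\lambda\in G}|e_t(\lambda)|\ge\frac{\varepsilon}{8(N+2)}\sum_l|z_{lt}|\ge\frac1{48\sqrt n}\sum_l|z_{lt}|.$$

Let $\nu_{lr}$ be the number of units of group $l$ that switch between periods $2r-1$ and $2r$. By the definition of the capacities,

$$|z_{l,2r-1}|+|z_{l,2r}|\ge\tfrac12|\langle a_r,s^l(2r-1)\rangle|-\nu_{lr}.$$

Substituting in (9) and restoring the switching costs, we find

$$F(x)-F(\mu^*)\ge\sum_l\Big(\frac1{96\sqrt n}\sum_r|\langle a_r,s^l(2r-1)\rangle|+\Big(\frac12-\frac1{48}\Big)\mathrm{sw}(s^l)\Big).$$

Passing to the subsequence of odd periods does not increase the number of switches. By (11), the right-hand side is at least $cNT$, and (10) concludes. □

## 5 Conclusions

Under (H1) and (H2), we have bounded the accuracy that Lagrangian decomposition can reach on two-stage robust problems with time-separable dispatch, uniformly over uncertainty sets. For one product and fixed $L$, the worst-case gap per period has order $\min\{m^{1/5},T^{1/4}\}$.

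The exponent reflects a trade-off. With $k$ switches per period, the aggregate profit can be reproduced to within order $\sqrt m\,k^{-3/2}$. The two costs balance at $k=m^{1/5}$, and the instances of section 4 show that no other recovery does better.

Several questions remain. Second-stage ramping constraints on the nonconvex units are not covered. Our on/off instances use time-varying capacities, and stationary units may have smaller gaps. For $q\ge3$ we have proved sharpness only for long horizons. Finally, the partial colouring step has a randomized polynomial-time algorithm [13], but we have neither analysed the running time of the whole recovery nor tested it numerically.

## A Partial colouring

We use the main lemma of [13] in the following form.

**Lemma 6 (Lovett–Meka)** *Let $z^0\in[-1,1]^M$. Let $(u_j)$ be a finite or countable family of unit vectors of $\mathbb R^M$, with thresholds $\theta_j\ge0$ such that $\sum_je^{-\theta_j^2/16}\le M/16$. There is $z\in[-1,1]^M$ with at least $M/2$ coordinates equal to $\pm1$ and with $|\langle z-z^0,u_j\rangle|\le\theta_j$ for all $j$.*

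In [13] the family is finite, and the coordinates are brought within an arbitrarily small distance of $\pm1$. The form above follows by compactness of the cube.

## B A sign matrix that resists switching

We prove Lemma 4. Let $A$ be a $W\times n$ matrix of independent uniform signs, with rows indexed by $r=0,\dots,W-1$. We first bound the cost of constant sequences, and then the gain that switches can bring.

*Constant sequences.* Fix $\sigma\in\{\pm1\}^n$ and put $S:=\langle a_r,\sigma\rangle/\sqrt n$. Since $\mathbb ES^2=1$ and $\mathbb ES^4\le3$, the Paley–Zygmund inequality gives $\mathbb P(|S|\ge1/2)\ge3/16$. Hence $\mathbb Ee^{-|S|}\le e^{-0.07}$. By Jensen's inequality and independence of the rows,

$$\mathbb E\min_\sigma\frac{\|A\sigma\|_1}{\sqrt n}\ge-\log\sum_\sigma\mathbb Ee^{-\|A\sigma\|_1/\sqrt n}\ge0.07\,W-n\log2\ge0.04\,W.\tag{13}$$

*Sparse corrections.* For $j=1,\dots,\log_2W$, put

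$$w_j:=W2^{-j},\qquad\eta_j:=\frac{600\cdot2^{j/4}}{\sqrt n},\qquad\theta_j:=\frac{\eta_jw_j}2+\frac{\log(2W/w_j)}{\eta_j}.$$

Since $W=32n$, we have $\sum_j\theta_j\le C\sqrt n$.

For a dyadic interval $I$ of length $w_j$, let $A_I$ be the corresponding block of rows. Writing $|\Delta|$ for the number of nonzero entries of $\Delta$, define

$$Y_I:=\max_{\Delta\in\{0,\pm1\}^n}\big(\|A_I\Delta\|_1-\theta_j|\Delta|\big).$$

For a fixed $y\in\{\pm1\}^I$, the quantity $\langle y,A_I\Delta\rangle$ is a sum of $w_j|\Delta|$ independent signs. Summing its exponential moment over $y$ and $\Delta$ gives

$$\mathbb Ee^{\eta_jY_I}\le2^{w_j}\sum_\Delta\Big(\frac{w_j}{2W}\Big)^{|\Delta|}=2^{w_j}\Big(1+\frac{w_j}W\Big)^n\le e^{w_j}.$$

Thus $\mathbb EY_I\le w_j/\eta_j$. Summing over all these intervals,

$$\mathbb E\sum_IY_I\le\sum_j\frac W{\eta_j}\le\frac{5.3}{600}\,W\sqrt n.\tag{14}$$

By (13) and (14), there is a matrix $A$ with

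$$\min_\sigma\|A\sigma\|_1-2\sum_IY_I\ge0.02\,W\sqrt n.\tag{15}$$

*Arbitrary sequences.* Fix this matrix and a sequence $s$. For a dyadic interval $I$ of length less than $W$, put

$$\Delta_I:=\tfrac12\big(s(\min I)-s(\min\mathrm{parent}(I))\big)\in\{0,\pm1\}^n.$$

Then $s(r)=s(0)+2\sum_{I\ni r}\Delta_I$. At each fixed length, the vectors $\Delta_I$ record changes over disjoint time intervals, so their values $|\Delta_I|$ sum to at most $\mathrm{sw}(s)$. Consequently,

$$\begin{aligned}\sum_r|\langle a_r,s(r)\rangle|&\ge\|As(0)\|_1-2\sum_I\|A_I\Delta_I\|_1\\&\ge\min_\sigma\|A\sigma\|_1-2\sum_IY_I-2\Big(\sum_j\theta_j\Big)\mathrm{sw}(s).\end{aligned}$$

By (15), the right-hand side is at least $0.02\,W\sqrt n-C\sqrt n\,\mathrm{sw}(s)$. Dividing by $\sqrt n$ proves the lemma. □
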